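# One-Sided Realizability Suffices for √K Regret under Pushforward Coverability, Even against a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In an uninformed Markov game, the learner sees states and its own rewards but never the opponent's actions. Regret bounds against the minimax value are known for small state spaces, whereas existing bounds with value function approximation require observing the opponent. We remove this requirement. Our algorithm, PriCE, needs only a finite class $\mathcal F$ containing one policy–value pair that satisfies a Bellman *inequality*. In a game with horizon $H$, $A$ learner actions and pushforward coverability $C$, its regret over $K$ episodes against any adaptive opponent is

$$\widetilde O\Big(H^2\sqrt{C\,(A+H+\log|\mathcal F|)\,\log|\mathcal F|\;K}\Big).$$

It uses no Bellman completeness, model class or resets, and it does not know the covering measure. To our knowledge, this gives the first polynomial regret bound for uninformed linear Markov games. With no opponent, it gives the first $\widetilde O(\sqrt K)$ bound for online reinforcement learning under $Q^\star$-realizability and pushforward coverability alone. We also show that the factor $\sqrt{CAK}$ is necessary, and that hiding the opponent makes linear mixture games exponentially hard.

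## 1 Introduction

An agent that shares its environment with others often cannot see what they do. A bidder learns whether it won without seeing the competing bids, and a defender sees the state of a network without seeing the attacker's moves. *Uninformed Markov games* [21] model this situation. Competing with the best policy in hindsight is exponentially hard in this model [21], so the standard goal is to earn the minimax value. For tabular games, this is possible with $\widetilde O(\sqrt K)$ regret [13].

Two obstacles stand between these results and large state spaces. First, algorithms with function approximation [11, 24] regress on triples $(s,a,b)$, where $b$ is the opponent's action. If $b$ is hidden, the learner cannot evaluate even a known feature map $\phi(s,a,b)$ on its data.

Second, the Bellman equation becomes an inequality. The opponent may play suboptimally in ways that change over time. The true value function can then have large observed Bellman errors, and only their sign is constrained. Least squares and two-sided elimination may both discard it. This leads to our question:

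***Can a learner that never observes its opponent earn the minimax value in a large state space, given only a realizable function class?***

We answer it as follows.

**Optimal rate from realizability alone.** We give an algorithm with $\widetilde O(\sqrt K)$ regret under one-sided realizability and bounded pushforward coverability (Theorem 1). The bound is polynomial in the horizon. It does not depend on the number of states or opponent actions.

**Consequences for standard models.** Linear Markov games of dimension $d$ are learnable with regret $\widetilde O(\sqrt{d^2H^5(A+dH)K})$, although the learner never sees the realized features (Corollary 2). In Markov decision processes (MDPs), $Q^\star$-realizability and pushforward coverability give sample complexity $\widetilde O(\varepsilon^{-2})$ without a simulator (Corollary 1).

**Limits of uninformed learning.** The dependence on $C$, $A$ and $K$ is jointly tight up to logarithms (Theorem 2). The same construction shows that linear mixture games with two learner actions can require exponentially many episodes. The two standard linear models therefore behave very differently once the opponent is hidden.

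## 2 Related Work

**Tabular uninformed Markov games.** Tian et al. [21] proved $\widetilde O(K^{2/3})$ regret. Appel and Kosoy [1] obtained $\widetilde O(\sqrt K)$ for tabular robust MDPs, which correspond to turn-based games, within a general model-based framework. Liu et al. gave bounds that adapt to the opponent's non-stationarity [14], and then a $\sqrt K$ bound for simultaneous moves [13]. These bounds all grow polynomially with the number of states.

**Markov games with function approximation.** Xie et al. [24] treat linear games and Jin et al. [11] treat general function classes. Both use the opponent's actions. Chen et al. [6] study linear mixture games. Independent function approximation [7, 22] avoids joint actions, but it concerns self-play, where every player follows the prescribed protocol.

**Realizability and coverage in MDPs.** Coverability suffices for online learning under Bellman completeness [25]. Without completeness, Xie and Jiang [26] need a given dataset satisfying a pushforward condition. Mhammedi et al. [15] need a local simulator. With it, they handle $Q^\star$-realizability under coverability and $V^\star$-realizability under pushforward coverability. Bellman-rank methods [10] need no completeness, but they rely on a low-rank factorization and a fixed environment.

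**Smoothed online learning.** Pushforward coverability resembles smoothness with respect to an unknown base measure [4, 5]. In our problem, the functions that must generalize are themselves built from the data at later steps of the episode.

## 3 Preliminaries and Problem Formulation

A game has horizon $H$ and state spaces $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. The learner's action set $\mathcal A$ has size $A$, and the opponent's action set is $\mathcal B$. We take all sets to be finite to avoid measurability questions. Several opponents can be merged into one.

At step $h$, the players simultaneously choose $a_h$ and $b_h$. A pair $(r_h,s_{h+1})\in[0,1]\times\mathcal S_{h+1}$ is then drawn from an unknown law depending only on $(s_h,a_h,b_h)$. We write $R_h$ for the mean reward and $P_h$ for the transition kernel. The learner observes $(r_h,s_{h+1})$ but not $b_h$.

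The opponent knows the game and the algorithm. It may see the entire past, including the learner's earlier random draws. It does not see the draws of the current step.

For a measure $\nu$, write $\nu(g)=\sum_s\nu(s)g(s)$. Let $(y)_+=\max\{y,0\}$.

**Minimax values.** Set $V^\star_{H+1}=0$ and

$$Q_h^\star=R_h+P_hV^\star_{h+1},\qquad V_h^\star(s)=\max_{\pi\in\Delta(\mathcal A)}\min_{b\in\mathcal B}\sum_a\pi(a)Q_h^\star(s,a,b).$$

**Definition 1 (Regret).** $\mathrm{Reg}(K)=KV_1^\star(s_1)-\sum_{k=1}^K\sum_{h=1}^H r_h^k$.

## 4 Uninformed Games with Function Approximation

**Hypotheses and certificates.** A hypothesis $f$ consists of policies $\pi_h^f:\mathcal S_h\to\Delta(\mathcal A)$ and functions $V_h^f:\mathcal S_h\to[0,H-h+1]$, with $V^f_{H+1}=0$. The learner is given a class $\mathcal F$ of $N$ hypotheses.

**Definition 2 (Certificate).** A hypothesis $f$ is a certificate if, for all $h$, $s$ and $b$,

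$$V_h^f(s)\le\sum_a\pi_h^f(a\mid s)\,\big[R_h+P_hV_{h+1}^f\big](s,a,b).$$

**Assumption 1 (One-sided realizability).** The class $\mathcal F$ contains a certificate $f^\star$.

The minimax policy and value form a certificate. Nothing is assumed about the other members of $\mathcal F$.

**Assumption 2 (Pushforward coverability [15, 26]).** The learner knows a number $C$ such that, for $2\le h\le H$, the measure

$$\nu_h(s')=\max_{s,a,b}P_{h-1}(s'\mid s,a,b)$$

has total mass at most $C$. We take $C\ge1$. The measures $\nu_h$ are unknown.

Tabular games with $S$ states per step satisfy this with $C=S$. Kernels of rank $d$ satisfy it with $C=d$ (Appendix B). So do kernels of arbitrary rank that have density at most $C$ relative to some unknown distribution.

**Dual formulation.** For a measure $\nu$ of mass at least one, the conditional value-at-risk duality [19] gives

$$\max_{P\le\nu}P(D)=\min_{x\in\mathbb R}\big\{x+\nu\big((D-x)_+\big)\big\},$$

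where $P$ ranges over probability distributions. Our algorithm minimizes an empirical version of the right side. Estimating worst-case expectations through an empirical dual is also the approach of [17] for robust MDPs and [8] for robust Markov games. Here the measure $\nu$ is unknown, and the data come from laws chosen by the opponent.

## 5 Priced Certificate Elimination

In this section and in Appendices A and D, all rewards and values are divided by $H$. Thus $V_h^f\in[0,1]$ and $r_h+V^f_{h+1}\in[0,1]$. Write $v_f=V_1^f(s_1)$.

The algorithm runs in *phases*. Each phase fixes a distribution $q$ on the set $\mathcal L$ of surviving hypotheses. At each state, the learner follows a hypothesis whose claimed value is high after subtracting a *price*. The price estimates how far that hypothesis's claim at the next state will exceed the learner's own target there.

**Parameters.** Let $\iota=\log(8HK^2/\delta)$. Prices lie in the grid

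$$\mathcal X=\{0\}\cup\{(1+1/H)^{-j}:0\le j\le\lceil2H\log K\rceil\},\qquad J=|\mathcal X|.$$

Set

$$\Lambda=A+\iota+\log(N+1)+J\log(K+1),$$

$$\lambda=\sqrt{\frac{\Lambda\,\iota\log(2N)}{CK}},\qquad\rho=\frac{\lambda C}{\Lambda},\qquad\Gamma=\frac{44H\iota\Lambda}{\lambda}.$$

**Thresholds and prices.** The learner keeps a weighted sample $\widehat\nu_h$ of states seen at step $h$ during the phase. Before each episode, it sets $c_h(f)=1$ for all $h\le H+1$ if $f\notin\mathcal L$. It sets $c_{H+1}(f)=0$ if $f\in\mathcal L$. Then, for $h=H,\dots,1$, it defines

$$G_h(s,y)=\sum_fq(f)\big(V_h^f(s)-c_{h+1}(f)-y\big)_+,$$

$$u_h(s)=\min\{y\ge0:G_h(s,y)\le\lambda\},\qquad\underline u_h(s)=\min\{y\ge0:G_h(s,y)\le4\lambda\}.\tag{1}$$

For $h\ge2$ and $f\in\mathcal L$, it computes

$$\widetilde c_h(f)=\min_{x\in\mathcal X}\Big\{x+\widehat\nu_h\big((V_h^f-x-\underline u_h)_+\big)\Big\}.\tag{2}$$

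Let $x_h(f)$ be a minimizer. The price $c_h(f)$ is $\widetilde c_h(f)$ rounded up to $\mathcal X$. This is well defined, because taking $x=1$ shows $\widetilde c_h(f)\le1$.

**Action selection.** If $u_h(s_h)>0$, the *active set* is

$$T_h=\{f:V_h^f(s_h)-c_{h+1}(f)>u_h(s_h)\}\subseteq\mathcal L.$$

In this case $G_h(s_h,u_h(s_h))=\lambda$ by continuity, so $q(T_h)>0$. The learner draws $f_h\sim q(\cdot\mid T_h)$ and plays $a_h\sim\pi_h^{f_h}(\cdot\mid s_h)$. Let $p_h$ be the resulting marginal law of $a_h$.

If $u_h(s_h)=0$, the learner plays any action and sets $T_h=\emptyset$ and $f_h=\bot$. By convention, $V_h^\bot=0$ and $c_h(\bot)=x_h(\bot)=0$.

**One-sided tests.** When $T_h\neq\emptyset$, let $\eta_h=\lambda/(A\,q(T_h))$. For each $f\in T_h$, the evidence $\mathrm{ev}(f)$ against $f$ changes by

$$\eta_h\left[V_h^f(s_h)-1+\frac{\pi_h^f(a_h\mid s_h)\,\big(1-r_h-V_{h+1}^f(s_{h+1})\big)}{p_h(a_h)+\eta_h}\right].\tag{3}$$

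**Recording states.** For $h\ge2$, the *overshoot* of the hypothesis followed at the previous step is

$$g_h=\psi_h(s_h),\qquad\psi_h=\big(V_h^{f_{h-1}}-x_h(f_{h-1})-u_h\big)_+.\tag{4}$$

The state $s_h$ is added to $\widehat\nu_h$ with weight proportional to $g_h$.

> **Algorithm 1: Priced Certificate Elimination (PriCE)**
>
> 1. Set $\mathcal L\leftarrow\mathcal F$ and play the first episode arbitrarily.
> 2. **Start a phase.** Let $t$ be the number of completed episodes. Set $q(f)\propto2^{tv_f/\Gamma}\mathbf 1\{f\in\mathcal L\}$. Reset $\mathrm{ev}$, every $\widehat\nu_h$, and a counter $Z$ to zero.
> 3. Compute thresholds and prices by (1) and (2).
> 4. Play one episode as described above, updating the evidence by (3).
> 5. For $h=2,\dots,H$, add mass $8\rho g_h$ to $\widehat\nu_h$ at $s_h$, and add $g_h$ to $Z$.
> 6. Remove from $\mathcal L$ every $f$ with $\mathrm{ev}(f)>\iota$.
> 7. If $q(\mathcal L)<1/2$, or $Z\ge\Gamma$, or $2t$ episodes have been completed in total, go to Line 2. Otherwise go to Line 3.

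The algorithm stops after $K$ episodes. If $\mathcal L$ becomes empty, it plays arbitrarily from then on. In arbitrary episodes we set $f_h=\bot$, $T_h=\emptyset$ and $\psi_h=0$.

## 6 Theoretical Guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Against any opponent, with probability at least $1-\delta$, Algorithm 1 satisfies, in the original reward scale,*

$$KV_1^{f^\star}(s_1)-\sum_{k,h}r_h^k\le O\Big(H^2\iota^{3/2}\sqrt{C\Lambda\log(2N)\,K}\Big).$$

*Here $\Lambda=O(A+\log N+H\iota^2)$.*

The proof is in Appendix A. The bound balances two costs. Prices lower the learner's target by an amount proportional to $C\lambda$ in each episode. Testing and price estimation cost an amount proportional to $\Lambda/\lambda$ in each phase.

**Corollary 1 ($Q^\star$-realizability).** *Suppose Assumption 2 holds and $Q^\star=(Q_h^\star)_h$ belongs to a known finite class $\mathcal Q$ with $|\mathcal Q|\ge2$. Then, with probability at least $1-\delta$,*

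$$\mathrm{Reg}(K)=\widetilde O\Big(H^2\sqrt{C(A+H+\log|\mathcal Q|)\log|\mathcal Q|\,K}\Big).$$

*In an MDP, $\widetilde O\big(H^4C(A+H+\log|\mathcal Q|)\log|\mathcal Q|/\varepsilon^2\big)$ episodes suffice to find an $\varepsilon$-optimal mixture of policies.*

A *linear Markov game* [24] has $R_h=\phi^\top\vartheta_h$ and $P_h(s'\mid\cdot)=\phi^\top\mu_h(s')$ for a known map $\phi(s,a,b)\in\mathbb R^d$. We use the standard normalization: $\|\phi\|_2\le1$, $\|\vartheta_h\|_2\le\sqrt d$, and $\|\sum_{s'}V(s')\mu_h(s')\|_2\le\sqrt d$ for every $[0,1]$-valued $V$.

**Corollary 2 (Linear games).** *In an uninformed linear Markov game, Algorithm 1 with a suitable class has, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)=\widetilde O\Big(\sqrt{d^2H^5(A+dH)K}\Big).$$

In a *linear mixture game* [6], each transition probability is a known linear function of an unknown parameter vector.

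**Theorem 2 (Lower bound).** *Let $m_1\ge0$, $m_2\ge1$, $m=m_1+m_2$ and $K\ge1$. There is a known family of $2^m$ games with $H=m_1+2$, $A=2^{m_2}$ and $C=\max\{2,2^{m_1}\}$ that has the following properties.*

1. *Every uninformed learner has expected regret $\Omega(\min\{K,\sqrt{2^mK}\})$ in one of these games, against a fixed Markov opponent.*
2. *A learner that observes the opponent's actions can achieve expected regret at most $\sqrt{3mK}$ against every opponent.*
3. *The games are linear mixture games of dimension $m+1$. If $m_1=0$, they are also linear Markov games of dimension $m+2$.*

The $2^m$ minimax policy–value pairs form a realizable class for this family. Hence the factor $\sqrt{CAK}$ in Theorem 1 is tight up to logarithms. Taking $m_2=1$ gives linear mixture games with two learner actions in which regret stays linear for $2^m$ episodes. Taking $m_1=0$ shows that the dependence on $A$ in Corollary 2 cannot be removed, although it is absent when the opponent is observed.

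### 6.1 Novelties of PriCE

**Algorithm novelties.** The learner redraws its hypothesis at every step, so importance weights never multiply along a trajectory. Switching hypotheses can lose claimed value, and the prices pay for this loss. By (1), the average price grows essentially additively across steps. This keeps the bound polynomial in $H$.

States are recorded in proportion to their overshoot. A large recorded mass therefore implies that the prices already charged exceed the overshoot they were meant to cover. The surplus pays for a restart.

**Technical novelties.** The empirical dual (2) is evaluated at thresholds that depend on all $N$ prices, and these depend on the data. A direct union bound is too expensive. However, prices only increase within a phase. The whole path of thresholds can therefore be approximated using $\widetilde O(1/\lambda)$ hypotheses and the times at which their prices change. Lemma 4 pays for this description once per phase.

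Several ingredients are standard. The estimator in (3) is implicit exploration [16], and testing one-sided constraints by betting appears in [1]. The weights $q$ combine halving [12] with the optimistic tilt of Feel-Good Thompson sampling [27]. The sparsification in Lemma 4 is Maurey's empirical method [18].

### 6.2 Comparison with Prior Works

| Setting | Work | Additional access | Guarantee |
|---|---|---|---|
| Tabular game | [21] | None | $\widetilde O(H^2(SA)^{1/3}K^{2/3})$ for large $K$ |
| Tabular game | [13] | None | $\widetilde O(\mathrm{poly}(S,A,H)\sqrt K)$ |
| Linear game | [24] | Opponent's actions | $\widetilde O(\sqrt{d^3H^4K})$ |
| Linear game | **Corollary 2** | None | $\widetilde O(\sqrt{d^2H^5(A+dH)K})$ |
| Linear mixture game, $H=d+1$ | **Theorem 2** | None | $\Omega(\min\{K,\sqrt{2^dK}\})$ |
| Realizable MDP, pushforward condition | [26] | Exploratory dataset | $\varepsilon^{-4}$ rate |
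| Realizable MDP, pushforward condition | [15] | Local simulator | Polynomial sample complexity |
| Realizable MDP or game, pushforward condition | **Corollary 1** | None | $\sqrt K$ regret; $\varepsilon^{-2}$ rate in MDPs |

In the linear mixture row, the games of Theorem 2 with $m_2=1$ are padded by one reward-free step. The tabular bounds are sharper than ours when the state space is small. The algorithm of [24] runs in polynomial time, whereas ours enumerates $\mathcal F$.

## 7 Conclusion

Under pushforward coverability, one certificate in a finite class suffices for $\widetilde O(\sqrt K)$ regret against a hidden adaptive opponent. As a result, uninformed linear Markov games are learnable with polynomially many episodes, while uninformed linear mixture games are not.

The guarantee is statistical: the running time is polynomial in $N$, and hence exponential in $dH$ for linear games. We assume a fixed initial state, whereas [21, 24] allow adversarial ones. We do not claim that the powers of $H$ and $\log N$ are optimal.

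## Appendix A: Proof of Theorem 1

We work in the normalized scale. If $\lambda>1$ or $\rho>1$, then $\sqrt{CK\Lambda\iota\log(2N)}\ge K$ and the claim is trivial. So assume $\lambda,\rho\le1$. Note also that $\iota\ge2$. A superscript $k$ denotes the episode.

The proof uses Lemmas 1–4 of Appendix D and the following quantities:

$$\zeta_h=V_h^{f_h}(s_h)-r_h-V_{h+1}^{f_h}(s_{h+1}),\qquad\Delta_h=V_h^{f_h}(s_h)-c_{h+1}(f_h)-u_h(s_h),$$

$$\overline\psi_h=\big(V_h^{f_{h-1}}-x_h(f_{h-1})-\underline u_h\big)_+,\qquad\beta_h=\widehat\nu_h(\overline\psi_h).$$

Here $\widehat\nu_h$ is taken at the start of the episode. The variable $\zeta_h$ is the Bellman residual of the chosen hypothesis, and $\Delta_h\in[0,1]$ is its margin above the threshold. By (2),

$$c_h(f_{h-1})\ge x_h(f_{h-1})+\beta_h.\tag{5}$$

This also holds for $f_{h-1}=\bot$, when both sides vanish.

Let $Y_h$ be the average of the bracket in (3) over $f\sim q(\cdot\mid T_h)$, with $Y_h=0$ if $T_h=\emptyset$. Put $\xi_h=\zeta_h-\Delta_h-Y_h$, and set $\xi_h=0$ in arbitrarily played episodes.

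We work on the events of Lemmas 2–4, which hold together with probability at least $1-\delta$. In particular, $f^\star$ is never removed.

**Step 1: One episode.** By definition,

$$u_h(s_h)=r_h+\zeta_h-\Delta_h+V_{h+1}^{f_h}(s_{h+1})-c_{h+1}(f_h).$$

For $h=H$, the last two terms vanish. For $h<H$, (4) and (5) give

$$V_{h+1}^{f_h}(s_{h+1})-c_{h+1}(f_h)\le u_{h+1}(s_{h+1})+g_{h+1}-\beta_{h+1}.$$

Telescoping yields

$$u_1(s_1)\le\sum_{h=1}^H(r_h+\xi_h+Y_h)+\sum_{h=2}^H(g_h-\beta_h).\tag{6}$$

**Step 2: The initial threshold.** Let $\mathcal L_k$ be the surviving set at the start of episode $k$. Let $\bar v_k$ be the mean of $v_f$ under $q(\cdot\mid\mathcal L_k)$. By (1),

$$\sum_{f\in\mathcal L_k}q(f)\big(v_f-c_2(f)-u_1(s_1)\big)\le\lambda.$$

Line 7 ensures $q(\mathcal L_k)\ge1/2$. Lemma 1 therefore gives

$$\bar v_k\le u_1(s_1)+2\lambda+2e\,(32\lambda\rho\Gamma+H/K).\tag{7}$$

**Step 3: One phase.** Consider a phase consisting of episodes $t+1,\dots,t'$, and let $Z$ be its final counter. Sum (6) and (7) over the phase. Lemma 3 bounds the sum of the $Y_h$ by $2H\iota\Lambda/\lambda$. Lemma 4 bounds the sum of the $g_h-\beta_h$ by

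$$42H\iota\Lambda/\lambda+8HC\lambda(t'-t)-Z.$$

Since $\lambda\rho\Gamma=44H\iota C\lambda$, we obtain

$$\sum_{k=t+1}^{t'}\bar v_k\le\sum_{k=t+1}^{t'}\sum_h(r_h^k+\xi_h^k)+(t'-t)\varepsilon_0+\Gamma-Z,\tag{8}$$

where $\varepsilon_0=8000H\iota C\lambda+6H/K$.

**Step 4: A potential across phases.** Define

$$\Phi(t,\mathcal L)=\Gamma\log_2\sum_{f\in\mathcal L}2^{tv_f/\Gamma}.$$

Let $\mathcal L$ and $\mathcal L'$ be the surviving sets at the start and end of the phase. Then

$$\Phi(t',\mathcal L')\le\Phi(t,\mathcal L)+\Gamma\log_2q(\mathcal L')+(t'-t)\max_{f\in\mathcal L'}v_f.$$

For each episode $k$ of the phase, $\Phi(t,\mathcal L_k)$ equals $t\bar v_k$ plus $\Gamma$ times the base-two entropy of $q(\cdot\mid\mathcal L_k)$. Since $\mathcal L'\subseteq\mathcal L_k$,

$$\max_{f\in\mathcal L'}v_f\le\frac{\Phi(t,\mathcal L_k)}t\le\bar v_k+\frac{\Gamma\log_2N}t.$$

Also, $t'\le2t$ implies $(t'-t)/t\le\log_2(t'/t)$. Combining these facts with (8),

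$$\begin{aligned}\Phi(t',\mathcal L')-\Phi(t,\mathcal L)\le{}&\sum_{k=t+1}^{t'}\sum_h(r_h^k+\xi_h^k)+(t'-t)\varepsilon_0+\Gamma\log_2N\,\log_2\frac{t'}t\\&+\big[\Gamma-Z+\Gamma\log_2q(\mathcal L')\big].\end{aligned}$$

The bracket is always at most $\Gamma$. It is nonpositive if $Z\ge\Gamma$ or $q(\mathcal L')<1/2$. Every other phase either doubles the episode count or is the last one. There are at most $1+\log_2K$ such phases.

**Step 5: Conclusion.** The initial potential is $\Phi(1,\mathcal F)\le1+\Gamma\log_2N$. The final potential is at least $Kv_{f^\star}$. Summing over phases and applying Lemma 3 gives

$$Kv_{f^\star}-\sum_{k,h}r_h^k\le1+K\varepsilon_0+\Gamma(1+\log_2N)(1+\log_2K)+4\sqrt{HK\iota}.$$

The right side is $O\big(H\iota\,[CK\lambda+\Lambda\iota\log(2N)/\lambda]\big)$. Substituting $\lambda$ and multiplying by $H$ proves the theorem. ∎

## Appendix B: Proofs of the Corollaries

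**Proof of Corollary 1.** For each $Q\in\mathcal Q$, form a hypothesis from the maximin strategies and values of the matrices $Q_h(s,\cdot,\cdot)$. Clip the values to $[0,H-h+1]$. The hypothesis obtained from $Q^\star$ is a certificate with value $V_1^\star(s_1)$, so Theorem 1 applies.

In each episode, the algorithm follows a Markov policy fixed at the start of that episode. In an MDP, Azuma's inequality [9, 23] shows that the realized and expected total returns differ by $O(H\sqrt{K\iota})$ with high probability. The uniform mixture of the $K$ policies therefore has the stated accuracy. ∎

**Proof of Corollary 2.**

**Step 1: Coverability.** Fix $h$. Among the vectors $\phi(s,a,b)$ with $s\in\mathcal S_h$, choose a basis of their span with maximum volume. This is a barycentric spanner [3]. By Cramer's rule, every feature vector has coefficients in $[-1,1]$ in this basis. Hence every next-state law is at most the sum of the laws attached to the basis vectors. This sum has mass at most $d$, so we may take $C=d$.

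**Step 2: A finite class.** We have $Q_h^\star=\phi^\top w_h^\star$ with $\|w_h^\star\|_2\le H\sqrt d$. Take a $(1/K)$-net of this ball with at most $(1+2HK\sqrt d)^d$ points.

For each sequence $w=(w_h)_h$ of net points, let $\pi_h^w(\cdot\mid s)$ and $U_h^w(s)$ be a maximin strategy and the value of the matrix $\phi(s,\cdot,\cdot)^\top w_h$. Let $V_h^w$ be $U_h^w-2(H-h+1)/K$, clipped to $[0,H-h+1]$. The resulting class has $\log N=\widetilde O(dH)$.

**Step 3: A certificate.** Choose $w$ with $\|w_h-w_h^\star\|_2\le1/K$ for all $h$. Then $|U_h^w-V_h^\star|\le1/K$, and so

$$V_{h+1}^w\ge V_{h+1}^\star-\frac{2(H-h)+1}K.$$

For every $s$ and $b$, it follows that

$$\sum_a\pi_h^w(a\mid s)\big[R_h+P_hV_{h+1}^w\big](s,a,b)\ge U_h^w(s)-\frac1K-\frac{2(H-h)+1}K.$$

The left side is also nonnegative, so it is at least $V_h^w(s)$. Thus $w$ defines a certificate, and its value is at least $V_1^\star(s_1)-(2H+1)/K$. Theorem 1 completes the proof. ∎

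## Appendix C: Proof of Theorem 2

Let $\gamma=\frac14\min\{1,\sqrt{2^m/K}\}$. We use the standard bandit lower bound [2, proof of Theorem 5.1]. Suppose one of $2^m$ Bernoulli arms has mean $\frac12+\gamma$ and the others have mean $\frac12$. For every learner, some choice of the better arm makes the expected total reward at most

$$K(\tfrac12+\gamma)-\Omega\big(\min\{K,\sqrt{2^mK}\}\big).$$

**Step 1: Construction.** Index the games by $\theta\in\{\pm1\}^m$. Let $\mathcal A=\{\pm1\}^{m_2}$, and let $\mathcal B$ be the set of maps $\mathcal A\to\{1,\dots,m\}$.

The initial state is the empty string. In each of the first $m_1$ steps, the first coordinate of the learner's action is appended to the state. At step $m_1+1$, the state and the full action $a$ form a string $z\in\{\pm1\}^m$. With $j=b(a)$, the next state is *win* with probability

$$\tfrac12+\tfrac\gamma2(1+z_j\theta_j),$$

and *lose* otherwise. The only nonzero reward is $1$, received at *win* in the last step.

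Assumption 2 holds with the stated $C$. Choosing $z=\theta$ guarantees the largest possible winning probability, so the minimax value is $\frac12+\gamma$.

**Step 2: A hidden opponent.** Let the opponent choose $b$ so that $b(a)$ is a coordinate where $z$ and $\theta$ differ, whenever one exists. The winning probability is then $\frac12+\gamma\mathbf 1\{z=\theta\}$. All earlier states are determined by the learner's own actions. The learner thus faces exactly the bandit problem above, which proves Part 1.

**Step 3: An observed opponent.** If $b$ is observed, so is $j$. The statistic $z_j\big(\mathbf 1\{\text{win}\}-\frac{1+\gamma}2\big)$ has conditional mean $\gamma\theta_j/2$ and conditional range of length one. The learner sets each $z_j$ to the sign of the sum of the past statistics for coordinate $j$.

By the Azuma–Hoeffding inequality, the probability that coordinate $j$ is selected for an $(n+1)$-th time and is then wrong is at most $e^{-n\gamma^2/2}$. Summing over $n$ and $j$, the expected number of such mistakes is at most $3m/\gamma^2$. Each costs $\gamma$. The expected regret is therefore at most $\min\{\gamma K,3m/\gamma\}\le\sqrt{3mK}$.

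**Step 4: Linearity.** All transition probabilities are known linear functions of $(1,\theta)\in\mathbb R^{m+1}$. When $m_1=0$, use the features

$$\phi(s_1,a,b)=\tfrac1{\sqrt2}(1,a_je_j,0),\qquad\phi(\text{win})=\tfrac1{\sqrt2}(1,0,1),\qquad\phi(\text{lose})=\tfrac1{\sqrt2}(1,0,0),$$

where $j=b(a)$. Take

$$\mu_1(\text{win})=\tfrac1{\sqrt2}(1+\gamma,\gamma\theta,0),\qquad\mu_1(\text{lose})=\tfrac1{\sqrt2}(1-\gamma,-\gamma\theta,0).$$

Finally, set $\vartheta_1=0$, $\vartheta_2=\sqrt2\,e_{m+2}$, and $\mu_2=\sqrt2\,e_1$ at a single terminal state. These parameters represent the game and satisfy the normalization with $d=m+2$. ∎

## Appendix D: Auxiliary Lemmas

We keep the notation and conventions of Appendix A.

**Lemma 1 (Prices are monotone and small on average).** *Within a phase, each price $c_h(f)$ is nondecreasing over episodes. At the start of every episode of the phase,*

$$\sum_{f\in\mathcal L}q(f)c_2(f)\le e\,(32\lambda\rho\Gamma+H/K).$$

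*Proof.* Within a phase, $q$ is fixed, $\mathcal L$ shrinks and each $\widehat\nu_h$ grows. The prices $c_{H+1}$ are clearly nondecreasing. If the prices $c_{h+1}$ are nondecreasing, then $G_h$ and $\underline u_h$ are nonincreasing, so (2) is nondecreasing. Rounding up preserves this property, and removal sets a price to its maximum. Backward induction proves the first claim.

For the second claim, let $\bar c_h=\sum_{f\in\mathcal L}q(f)c_h(f)$. Taking $x=c_{h+1}(f)$ in (2) gives

$$\sum_{f\in\mathcal L}q(f)\widetilde c_h(f)\le\bar c_{h+1}+\sum_s\widehat\nu_h(s)\,G_h(s,\underline u_h(s))\le\bar c_{h+1}+4\lambda\,\widehat\nu_h(\mathcal S_h).$$

The smallest positive grid point is at most $1/K$, so $c_h\le(1+1/H)\widetilde c_h+1/K$. Unroll this recursion from $\bar c_{H+1}=0$. The claim follows because $(1+1/H)^H\le e$ and $\sum_h\widehat\nu_h(\mathcal S_h)=8\rho Z\le8\rho\Gamma$. ∎

**Lemma 2 (The certificate survives).** *With probability at least $1-\delta/8$, $f^\star$ is never removed.*

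*Proof.* Consider a step with $f^\star\in T_h$. Condition on the past, including $s_h$, and on $b_h$. Put

$$X=\frac{\eta_h\,\pi_h^{f^\star}(a_h\mid s_h)\big(1-r_h-V_{h+1}^{f^\star}(s_{h+1})\big)}{p_h(a_h)}\ge0.$$

Since $a_h\sim p_h$ under this conditioning, the certificate inequality gives $\mathbb EX\le\eta_h(1-V_h^{f^\star}(s_h))$.

The numerator of $X$ is at most $\eta_h$. Hence the increment (3) is at most

$$\eta_h\big(V_h^{f^\star}(s_h)-1\big)+\frac X{1+X}\le\eta_h\big(V_h^{f^\star}(s_h)-1\big)+\log(1+X).$$

The exponential of the increment therefore has conditional mean at most one. If $f^\star\notin T_h$, the increment is zero.

From any fixed starting episode, the exponential of the accumulated increments is thus a nonnegative supermartingale. By Ville's inequality [20], it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. A union bound over the $K$ starting episodes finishes the proof. ∎

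**Lemma 3 (Cost of testing).** *In every phase, $\sum_{k,h}Y_h^k\le2H\iota\Lambda/\lambda$. With probability at least $1-\delta/8$, the sum of the $\xi_h^k$ over the whole run is at most $4\sqrt{HK\iota}$.*

*Proof.* Each increment (3) is at most one, and removed hypotheses are never active. Hence $\mathrm{ev}(f)\le\iota+H$ at all times. Since $\eta_hq(T_h)=\lambda/A$, at the end of a phase

$$\sum_{k,h}Y_h^k=\frac A\lambda\sum_fq(f)\,\mathrm{ev}(f)\le\frac{A(\iota+H)}\lambda\le\frac{2H\iota\Lambda}\lambda.$$

For the second claim, condition as in Lemma 2. If $f_h=\bot$, then $\xi_h\le0$. Otherwise, let $\ell_f(a)\in[0,1]$ be the conditional mean of $1-r_h-V^f_{h+1}(s_{h+1})$ given $a_h=a$. Then

$$\mathbb E[\zeta_h-Y_h]=\sum_a\frac{\eta_h}{p_h(a)+\eta_h}\sum_fq(f\mid T_h)\,\pi_h^f(a\mid s_h)\,\ell_f(a)\le A\eta_h,$$

because the inner sum is at most $p_h(a)$. On the other hand,

$$\mathbb E\Delta_h=\frac{G_h(s_h,u_h(s_h))}{q(T_h)}=\frac{\lambda}{q(T_h)}=A\eta_h.$$

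Thus $\xi_h$ has nonpositive conditional mean. Since $\zeta_h,Y_h\in[-1,1]$ and $\Delta_h\in[0,1]$, it lies in $[-3,2]$. The Azuma–Hoeffding inequality gives the bound with failure probability at most $e^{-\iota}$. ∎

**Lemma 4 (Prices cover the overshoot twice).** *With probability at least $1-3\delta/8$, the following holds for every $h\ge2$ and every phase. If the phase has $n$ episodes, then*

$$2\sum_kg_h^k-\sum_k\beta_h^k\le\frac{42\iota\Lambda}\lambda+8C\lambda n,$$

*where the sums run over the phase.*

*Proof.* Fix $h$ and index quantities at this step by the episode alone. Let $P_k$ be the law of the step-$h$ state $s_k$, given everything up to and including the actions at step $h-1$. Then $P_k\le\nu_h$, and the function $\psi_k$ is determined before $s_k$ is drawn. Set $M=\lceil3\iota/\lambda\rceil$.

**Step 1: A data-independent family of weights.** A *description* consists of:

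- an interval $\mathcal I\subseteq\{1,\dots,K\}$;
- hypotheses $f^{(1)},\dots,f^{(M)}\in\mathcal F$, with nondecreasing maps $c^{(1)},\dots,c^{(M)}:\{1,\dots,K\}\to\mathcal X$;
- a subset $I\subseteq\mathcal I$, with a label $(f'_i,x_i)\in(\mathcal F\cup\{\bot\})\times\mathcal X$ for each $i\in I$.

A description defines the following $[0,1]$-valued functions:

$$\widetilde u_i(s)=\min\Big\{y\ge0:\frac1M\sum_{j=1}^M\big(V_h^{f^{(j)}}(s)-c^{(j)}(i)-y\big)_+\le2\lambda\Big\},$$

$$\widetilde\psi_i=\big(V_h^{f'_i}-x_i-\widetilde u_i\big)_+,\qquad W_k=1-\prod_{i\in I,\ i>k}(1-\widetilde\psi_i).$$

There are at most $(K+1)^J$ nondecreasing maps into $\mathcal X$. Moreover, $N(K+1)^J\le e^\Lambda$ and $K(N+1)J\le e^\Lambda/2$. So there are at most $K^2\,2^{-l}e^{(M+l)\Lambda}$ descriptions with $|I|=l$.

Apply the first inequality of Lemma 5 to each description, with $L=(M+|I|)\Lambda+\iota$. Except with probability $2K^2e^{-\iota}=\delta/(4H)$, every description satisfies

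$$\sum_{k\in\mathcal I}P_k(\psi_kW_k)\le2\sum_{k\in\mathcal I}g_kW_k(s_k)+2(M+|I|+1)\Lambda.\tag{9}$$

By the second inequality of Lemma 5, except with probability $\delta/(8H)$, every interval satisfies

$$\sum_{k\in\mathcal I}g_k\le2\sum_{k\in\mathcal I}P_k(\psi_k)+\Lambda.\tag{10}$$

Fix a run on which (9) and (10) hold, and let $\mathcal I$ be one of its phases. All remaining randomness is introduced only for the analysis. Episode indices below range over $\mathcal I$.

**Step 2: A random description.** Draw $f^{(1)},\dots,f^{(M)}$ independently from the phase's distribution $q$. Let $c^{(j)}(k)$ be the actual price $c_{h+1}(f^{(j)})$ in episode $k$, extended constantly before and after the phase. By Lemma 1, these maps are nondecreasing.

Independently, put each $i\in\mathcal I$ into $I$ with probability $\rho$. Label it by the actual pair $(f_{h-1},x_h(f_{h-1}))$ of episode $i$.

Call a state $s$ *good* if $\underline u_i(s)\le\widetilde u_i(s)\le u_i(s)$ for every $i\in\mathcal I$. For fixed $i$, $s$ and $y\ge0$, the average defining $\widetilde u_i(s)$ has independent $[0,1]$-valued terms. Their mean is the value of $G_h(s,y)$ in episode $i$. We apply Lemma 6 at two values of $y$.

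- At $y=u_i(s)$, the mean is at most $\lambda$. So $\widetilde u_i(s)>u_i(s)$ with probability at most $e^{-M\lambda/3}$.
- If $\underline u_i(s)>0$, the mean at $y=\underline u_i(s)$ is exactly $4\lambda$. So $\widetilde u_i(s)<\underline u_i(s)$ with probability at most $e^{-M\lambda/2}$. If $\underline u_i(s)=0$, this event is impossible.

Each state therefore fails to be good with probability at most $2Ke^{-\iota}\le1/K$.

At a good state, $\psi_i\le\widetilde\psi_i\le\overline\psi_i$ for all $i\in I$. Averaging over the description gives, for every $s$,

$$\mathbb E[1-W_k(s)]\le\frac1K+\prod_{i>k}\big(1-\rho\psi_i(s)\big),\qquad\mathbb E\,W_k(s)\le\frac1K+\rho\sum_{i>k}\overline\psi_i(s).\tag{11}$$

**Step 3: The part weighted by $1-W_k$.** For every $s$, telescoping gives

$$\sum_k\rho\psi_k(s)\prod_{i>k}\big(1-\rho\psi_i(s)\big)=1-\prod_i\big(1-\rho\psi_i(s)\big)\le1.$$

Since $P_k\le\nu_h$ and $\nu_h$ has mass at most $C$, the first bound in (11) yields

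$$\mathbb E\sum_kP_k\big(\psi_k(1-W_k)\big)\le1+\frac C\rho.\tag{12}$$

**Step 4: The part weighted by $W_k$.** By Line 5 of the algorithm, $\beta_i=8\rho\sum_{k<i}g_k\overline\psi_i(s_k)$. The second bound in (11) therefore gives

$$\mathbb E\sum_kg_kW_k(s_k)\le1+\frac18\sum_i\beta_i.$$

Inequality (9) holds for every description, so we may average it. Using $\mathbb E|I|=\rho n$,

$$\mathbb E\sum_kP_k(\psi_kW_k)\le2+\frac14\sum_k\beta_k+2(M+\rho n+1)\Lambda.\tag{13}$$

**Step 5: Combining the bounds.** The left sides of (12) and (13) add up to $\sum_kP_k(\psi_k)$. Substituting into (10) and multiplying by two gives

$$2\sum_kg_k-\sum_k\beta_k\le\frac{4C}\rho+8\rho\Lambda n+(8M+10)\Lambda+12.$$

We have $C/\rho=\Lambda/\lambda$ and $\rho\Lambda=C\lambda$. Since $\iota\ge2$ and $\lambda\le1$,

$$(8M+10)\Lambda+12\le8(M+3)\Lambda\le\frac{40\iota\Lambda}\lambda,\qquad\frac{4\Lambda}{\lambda}\le\frac{2\iota\Lambda}{\lambda}.$$

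This proves the inequality for the fixed $h$. A union bound over $h$ completes the proof. ∎

## Appendix E: Technical Lemmas

**Lemma 5.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_n$. For $L>0$, each of the following holds with probability at least $1-e^{-L}$:*

$$\sum_k\mu_k\le2\sum_kX_k+2L,\qquad\sum_kX_k\le2\sum_k\mu_k+L.$$

*Proof.* By convexity, the conditional mean of $e^{\tau X_k}$ is at most $\exp((e^\tau-1)\mu_k)$ for every real $\tau$. Taking $\tau=-1$ and $\tau=1$ shows that $\exp\sum_k(\mu_k/2-X_k)$ and $\exp\sum_k(X_k-2\mu_k)$ each have mean at most one. Markov's inequality gives both claims. ∎

**Lemma 6.** *Let $\bar X$ be the average of $M$ independent $[0,1]$-valued variables with common mean $\mu$.*

1. *If $\mu\le\lambda$, then $\Pr(\bar X>2\lambda)\le e^{-M\lambda/3}$.*
2. *If $\mu=4\lambda$, then $\Pr(\bar X\le2\lambda)\le e^{-M\lambda/2}$.*

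*Proof.* Use the moment bound from Lemma 5 with $\tau=\log2$ and $\tau=-\log2$, respectively. Markov's inequality bounds the two probabilities by $e^{-M\lambda(2\log2-1)}$ and $e^{-M\lambda(2-2\log2)}$. Since $2\log2-1\ge\frac13$ and $2-2\log2\ge\frac12$, both claims follow. ∎
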